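# Adversarial Kernelized Contextual Bandits Go Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial kernelized contextual bandits, every loss function is smooth and is observed exactly, but only at one context. We ask what is gained when $n$ independent contexts face the same loss function in each of $T$ rounds. For a known context distribution, a fixed number of actions and polynomial eigendecay with exponent $c>1$, we show that the minimax regret per context is

$$\widetilde\Theta\Big(\sqrt T+n^{-1+\frac1{2c}}\,T^{\frac{c+2}{2c+2}}\Big).$$

The nonparametric term thus always decays faster than the Monte Carlo rate $n^{-1/2}$. The upper bound holds for every kernel with this decay, and a single kernel matches it for all $n$ and $T$. Particular kernels can gain much more. For Matérn kernels of smoothness at least $1/2$ on an interval, two contexts per round already give regret $\widetilde O(\sqrt T)$. In dimension two or higher, no fixed number of contexts changes the exponent of $T$.

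## 1 Introduction

Contextual bandits model a learner that repeatedly sees a context, picks an action, and learns the loss of that action only. In the adversarial version studied by Neu and Olkhovskaya (2020), the contexts are i.i.d. while the loss function may change arbitrarily between rounds. Neu, Olkhovskaya and Vakili (2023) let the loss functions range over the unit ball of a reproducing kernel Hilbert space (RKHS). With $K$ actions and eigenvalues decaying as $j^{-c}$, they obtain regret $\widetilde O(KT^{(c+1)/(2c)})$.

In their model, each individual loss function is smooth and is observed without noise. Such a function could be interpolated, but the protocol evaluates it only once. Their estimator, Kernel Geometric Resampling, does draw many further contexts and actions in each round. These are simulated, however, and their losses are never seen. We ask: *what happens if the further contexts are real?* This is the situation of a service that meets $n$ users before their preferences change.

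Several related models have been studied. Chan et al. (2021) consider parallel contextual bandits with a fixed, noisily observed loss function, and nearly match the regret of a sequential learner with $nT$ observations. Cesa-Bianchi et al. (2016) study cooperating adversarial learners without contexts. In the cross-learning model of Balseiro et al. (2019), the loss of the chosen action is revealed at *all* contexts, and $\sqrt T$ regret is possible. The recent bounds of Iwazaki (2026) and Zhang et al. (2026) concern kernels on the action set, with one evaluation per round. The closest statistical result is that of Cai and Yuan (2011), who estimate the mean of $T$ smooth random curves from $n$ noisy values of each. Their optimal error is $T^{-1/2}+(nT)^{-c/(2c+2)}$, which is parametric once $n\ge T^{1/c}$. To our knowledge, our question has not been considered.

Our main contribution is to answer it up to logarithmic factors. Write

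$$\alpha=\frac{c+2}{2c+2}.$$

We show that the minimax regret per context is $\sqrt T+n^{-1+1/(2c)}T^\alpha$. For comparison, $nT$ rounds of the one-context game cost $n^{-c/(2c+2)}T^\alpha$ in the same normalization. That decay in $n$ is always slower than $n^{-1/2}$, whereas ours is always faster. The regret becomes parametric at $n\approx T^{c/((c+1)(2c-1))}$. For $c=2$ this is $T^{2/9}$, against $T^{1/2}$ in the noisy problem of Cai and Yuan.

At $n=1$, the exponent $\alpha$ is smaller than that of Neu et al. (2023). We do not count this case as our contribution, since $\alpha$ is the familiar exponent from nonparametric regression and stochastic contextual bandits (Simchi-Levi and Xu, 2022). Our subject is the dependence on $n$.

At a high level, the algorithm interpolates the current loss function and uses the interpolant as a control variate, as in Oates et al. (2017). The difficulty is that the poorly interpolated contexts depend on where the policy plays each action, so they move over time. The learning rate at each context has to follow them, both upward and downward. We obtain such rates as the gradient of a single concave potential, and show that their variation costs only the range of that potential. From Neu et al. (2023) we take the optimistic bonus and the idea of a regularizer that tolerates unbounded estimates. Log-determinant regularizers were used by Zimmert and Lattimore (2022) and Liu et al. (2023). Our potential involves a regularized form of $\ell_1$ Lewis weights (see Cohen and Peng, 2015), and our interpolant is a preconditioned randomized Kaczmarz iteration (Strohmer and Vershynin, 2009).

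Section 2 defines the problem, Section 3 gives the algorithm and the results, Section 4 proves the upper bounds, and Section 5 discusses limitations. The lower bounds are proved in Appendix A.

**Notation.** For a positive semidefinite operator $S$, let $\|h\|_S^2=\langle h,Sh\rangle$. Integrals with no measure indicated are taken against the context distribution, and $0/0=0$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ln(nKT)$ and constants that do not depend on $n$, $K$ or $T$.

## 2 Preliminaries

### 2.1 Parallel adversarial contextual bandits

Let $T\ge K\ge2$, and let $\mathcal D$ be a distribution on $\mathcal X$ that is known to the learner. Each round $t=1,\dots,T$ proceeds as follows.

1. The adversary chooses a loss function $\ell_t:\mathcal X\times[K]\to[-1,1]$, possibly depending on earlier rounds.
2. Fresh independent contexts $X_{t,1},\dots,X_{t,n}\sim\mathcal D$ are revealed.
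3. The learner chooses actions $A_{t,1},\dots,A_{t,n}$.
4. The learner observes the $n$ losses $\ell_t(X_{t,i},A_{t,i})$.

The regret per context is

$$R_T=\sup_{\pi:\mathcal X\to[K]}\mathbb E\Big[\sum_{t=1}^T\frac1n\sum_{i=1}^n\big(\ell_t(X_{t,i},A_{t,i})-\ell_t(X_{t,i},\pi(X_{t,i}))\big)\Big].$$

For $n=1$ this is the game of Neu et al. (2023). For a randomized policy we write $\langle\pi,\ell\rangle=\sum_a\int\pi(a|\cdot)\,\ell(\cdot,a)$. We let $\mathbb E_t$ denote expectation given the earlier rounds and $\ell_t$.

### 2.2 RKHS loss functions

Let $\kappa$ be a kernel with feature map $\varphi$, and identify each $f$ in its RKHS with the function $\langle f,\varphi(\cdot)\rangle$. We assume that $\|\varphi(x)\|\le1$ and that $\varphi(\mathcal X)$ is totally bounded. The latter holds for every continuous kernel on a compact set. The losses satisfy $\ell_t(\cdot,a)=f_{t,a}$ with $\|f_{t,a}\|\le1$.

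For a bounded function $\chi\ge0$, let $\Sigma[\chi]=\int\chi\,\varphi\otimes\varphi$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\Sigma[1]$, which we assume is nonzero. Define

$$\gamma(\lambda)=\ln\det(I+\Sigma/\lambda)=\sum_j\ln(1+\mu_j/\lambda)\le1/\lambda .$$

**Assumption 1.** There are $g>0$ and $c>1$ such that $\mu_j\le gj^{-c}$ for all $j$.

Comparing the sum with an integral then gives $\gamma(\lambda)=O(\lambda^{-1/c})$. Neu et al. (2023) assume this decay for the Mercer eigenvalues, and their proof uses uniformly bounded eigenfunctions. Their conditions make the diagonal entries of $\Sigma$ in the Mercer basis $O(j^{-c})$. Hence $\sum_{j>m}\mu_j=O(m^{1-c})$, and Assumption 1 follows.

We use two standard facts about the Matérn kernel of smoothness $\nu$ in dimension $d$. Its RKHS on $\mathbb R^d$ is the Sobolev space $H^s$ with $s=\nu+d/2$, with an equivalent norm (Wendland, 2005). Under the uniform distribution on $[0,1]^d$, it satisfies Assumption 1 with $c=2s/d$ (see Seeger et al., 2008).

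## 3 Algorithm and main results

The algorithm reduces the bandit problem to estimating one function from one thinned batch. In a *batch of intensity $\chi$*, each of $n$ i.i.d. contexts $X_i$ is independently marked with probability $\chi(X_i)$. Let $\xi_i\in\{0,1\}$ be the mark. The value $f(X_i)$ is seen only if $\xi_i=1$. Set

$$L=\lceil\tfrac12\log_2(KT)\rceil,\qquad \tau_0=2^{-L},\qquad M=K+L .$$

**Definition 1.** For $V\ge1$ and $b>0$, a *$(V,b)$-scheme* consists of three objects.

- **(S1)** A finite partition of $\mathcal X$ with $\|\varphi(x)-\varphi(x')\|\le b$ within each cell. We discard cells of probability zero and call a function *simple* if it is constant on cells. We write $\bar h$ for the cellwise $\mathcal D$-average of $h$.
- **(S2)** A concave, continuously differentiable potential $F$, defined on simple functions $\chi:\mathcal X\to(0,1]$, with values in an interval $[0,B]$. Its gradient is the simple function $u_\chi$ whose value on a cell $P$ is $\mathcal D(P)^{-1}\,\partial F/\partial\chi_P$. We require $u_\chi>0$.
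- **(S3)** For every simple $\chi$ with values in $[\tau_0,1]$, an estimator $\widehat f\in L^2(\mathcal D)$ based on a batch of intensity $\chi$, such that for all $\|f\|\le1$,

$$B\,\mathbb E\|\widehat f\|_\chi^2\le V,\qquad B\,\|\mathbb E\widehat f-f\|_\chi^2\le b^2,\qquad\text{where }\ \|h\|_\chi^2=\int\frac{h^2\chi}{u_\chi}.$$

Dividing $F$ by $B$ preserves these conditions, so the algorithm may assume $B=1$.

Let $\Pi_0$ be the set of simple policies with all probabilities at least $\tau_0$. The *levels* $\tau$ range over $\{2^{-1},\dots,2^{-L}\}$. Our regularizer is

$$\Psi(\pi)=-\sum_{a,\tau}F\big(\omega_\tau(\pi(a|\cdot))\big),\qquad \omega_\tau(p)=\frac p{p+\tau}.$$

It is convex, because $F$ is concave and increasing and $\omega_\tau$ is concave.

> **Algorithm 1: BurstFTRL**
>
> **Input:** a $(V,b)$-scheme with $B=1$. Set $\eta=(MVT)^{-1/2}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\pi_t$ minimize $\Psi(\pi)+\eta\sum_{t'<t}\langle\pi,\widehat\ell_{t'}\rangle$ over $\Pi_0$.
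> 2. For each $(a,\tau)$, let $\chi_{a,\tau}=\omega_\tau(\pi_t(a|\cdot))$, let $u_{a,\tau}$ be the gradient of $F$ at $\chi_{a,\tau}$, and let $G_{a,\tau}=\{x:\tau\le\pi_t(a|x)<2\tau\}$.
> 3. Draw a *burst* $Z_t$, equal to $(a,\tau)$ with probability $\tau/M$ and empty otherwise. If $Z_t=(a,\tau)$, mark the contexts with intensity $\chi_{a,\tau}$ and play $a$ at the marked ones.
> 4. At each unmarked context $x$, draw an action with probabilities proportional to $\pi_t(a|x)-m_t(a|x)$, where $m_t(a|x)=\sum_\tau\tau\chi_{a,\tau}(x)/M$.
> 5. If there was a burst, compute the estimate $\widehat f$ of (S3) from the marked losses. For $x\in G_{a,\tau}$, set
>
> $$\widehat\ell_t(x,a)=\frac1\tau\Big(M\,\mathbb 1\{Z_t=(a,\tau)\}\,\widehat f(x)-b\,u_{a,\tau}(x)\Big).$$

These steps are well defined. We have $\sum_{a,\tau}\tau/M<1$, $\chi_{a,\tau}\ge\tau_0$ and $m_t\le(L/M)\pi_t$, and for each $a$ the sets $G_{a,\tau}$ partition $\mathcal X$. A context $x$ is marked for action $a$ with probability $m_t(a|x)$, so it receives $a$ with total probability $\pi_t(a|x)$.

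We next give a scheme for an arbitrary kernel. Fix $\lambda\in(0,1]$ and set

$$\rho=\frac4n\gamma\Big(\frac4n\Big)\le1,\qquad\theta=\frac{\rho}{\gamma(\lambda)} .$$

Take a finite partition whose cells have diameter at most $\varsigma=\min\{\sqrt{\rho\lambda},\ \rho/2,\ \rho\lambda/(2\theta)\}$ in feature space. With $z$ ranging over simple functions, define

$$F(\chi)=\rho\int\chi+\frac4n\ln\det\Big(I+\frac n4\Sigma[\chi]\Big)+\min_{z\ge1}\Big\{\int(z-1)\chi+\theta\ln\det\Big(I+\frac{\Sigma[\chi/z]}\lambda\Big)\Big\}.\tag{1}$$

The second term detects contexts at which one batch interpolates poorly. The third detects contexts of high leverage at the finer scale $\lambda$.

> **Kernel estimator for intensity $\chi$**
>
> Let $u=u_\chi$, $S=\Sigma[\chi/u]$, $U=S+\lambda I$ and $g_0=0$.
>
> **For** $i=1,\dots,n$, let $H_i=I+\frac i2\Sigma[\chi]$, $w_i(x)=\|\varphi(x)\|^2_{H_i^{-1}}$, and
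>
> $$y_i=\xi_i\big(f(X_i)-g_{i-1}(X_i)\big),\qquad g_i=g_{i-1}+\frac{y_i\,H_i^{-1}\varphi(X_i)}{w_i(X_i)},\qquad Y_i=\frac{y_i\,U^{-1}\varphi(X_i)}{u(X_i)}.$$
>
> **Return** $\widehat f=\frac1{|J|}\sum_{i\in J}(g_{i-1}+Y_i)$, where $J=\{i\in[n]:i\ge n/2\}$.

Our main result is the following pair of bounds.

**Theorem 1.** *For every kernel as in Section 2.2 and every $\lambda\in(0,1]$, BurstFTRL with this scheme satisfies*

$$R_T\le C\,(KL)^{3/2}\left(\sqrt T+\frac{\sqrt{T\gamma(\lambda)}}n+T\sqrt{\frac{\lambda\,\gamma(4/n)}n}\right),$$

*where $C$ is an absolute constant. Under Assumption 1, the choice $\lambda=n^{-1}T^{-c/(c+1)}$ gives*

$$R_T=\widetilde O\Big(K^{3/2}\big(\sqrt T+n^{-1+\frac1{2c}}T^\alpha\big)\Big).$$

**Theorem 2.** *For every $c>1$ there is a pair $(\kappa,\mathcal D)$ satisfying Assumption 1 with the following property. For all $n$, $T$ and $K\ge2$, every algorithm has*

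$$R_T=\widetilde\Omega\big(\sqrt T+n^{-1+\frac1{2c}}T^\alpha\big)$$

*on some fixed sequence of losses.*

The hard instance explains the exponent. About $n^{1/c}$ contexts in each batch cannot be predicted from the others. Splitting the unit norm among them gives each a loss of size $n^{-1/(2c)}$, and each has weight $1/n$ in the regret.

The same tools show that kernels with equal eigendecay can behave very differently once $n\ge2$.

**Theorem 3.** *Let $\kappa$ be a Matérn kernel of smoothness $\nu$ on $[0,1]^d$, and let $c=1+2\nu/d$.*

*(a) If $d=1$, $\nu\ge1/2$ and $n\ge2$, then for every $\mathcal D$, BurstFTRL with the scheme of Section 4.4 has $R_T=\widetilde O(K^{3/2}\sqrt T)$.*

*(b) If $n=1$ or $d\ge2$, and $\mathcal D$ is uniform, then every algorithm has $R_T=\widetilde\Omega(n^{-c/2}T^\alpha)$ on some fixed sequence of losses.*

For example, for the Laplace kernel on $[0,1]$, a second context lowers the minimax regret from $T^{2/3}$ to $T^{1/2}$, up to logarithms.

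## 4 Analysis

We first analyze BurstFTRL for an arbitrary scheme with $B=1$. We may assume $b\le1$, since otherwise the bound (5) below follows from $R_T\le2T$. Concavity gives $0\le F(\varepsilon\chi)\le F(\chi)-(1-\varepsilon)\int\chi u_\chi$ for $\varepsilon\in(0,1)$. Also, $\omega_\tau(p)\ge1/2$ for $p\ge\tau$. Hence

$$\int\chi u_\chi\le1,\qquad\mathbb 1_{G_{a,\tau}}\le2\chi_{a,\tau}.\tag{2}$$

Fix a comparator $\pi^*$ and let $\widetilde\pi=(1-K\tau_0)\overline{\pi^*}+\tau_0\in\Pi_0$. By (S1),

$$\langle\overline{\pi^*}-\pi^*,\ell_t\rangle=\langle\pi^*,\bar\ell_t-\ell_t\rangle\le b .$$

Passing from $\overline{\pi^*}$ to $\widetilde\pi$ costs at most $2K\tau_0\le2\sqrt{K/T}$ per round. The regret against $\pi^*$ is therefore at most

$$bT+2\sqrt{KT}+\underbrace{\mathbb E\sum_t\langle\pi_t-\widetilde\pi,\ \ell_t-\mathbb E_t\widehat\ell_t\rangle}_{B_T}+\underbrace{\mathbb E\sum_t\langle\pi_t-\widetilde\pi,\ \widehat\ell_t\rangle}_{\widetilde R_T}.\tag{3}$$

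### 4.1 The bias of the loss estimator

**Lemma 4.** $B_T\le9KLbT$.

*Proof.* Fix $t,a,\tau$ and drop these indices from $u$, $\chi$ and $G$. Given $Z_t=(a,\tau)$, the contexts and marks form a batch of intensity $\chi$ for $f_{t,a}$. Let $e$ be the bias of $\widehat f$ for such a batch. On $G$ we have

$$\ell_t(\cdot,a)-\mathbb E_t\widehat\ell_t(\cdot,a)=bu/\tau-e .$$

The inequality $|e|\le bu/\tau+\tau e^2/(4bu)$ gives

$$-\frac{\tau e^2}{4bu}\le\frac{bu}\tau-e\le\frac{2bu}\tau+\frac{\tau e^2}{4bu}.$$

Since $\pi_t(a|\cdot)\le2\tau\le1$ on $G$, it follows that

$$\big(\pi_t(a|\cdot)-\widetilde\pi(a|\cdot)\big)\Big(\frac{bu}\tau-e\Big)\le4bu+\frac{e^2}{4bu}\quad\text{on }G.$$

By (2) and (S3), the integral of the right side over $G$ is at most $8b+b/2$. Summing over $t,a,\tau$ proves the claim. ∎

### 4.2 Bounding the auxiliary regret

The next proof shows that $\Psi$ gives the context $x$ a learning rate proportional to $1/u_{a,\tau}(x)$, however this quantity varies with $t$.

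**Lemma 5.** $\widetilde R_T\le17KL\sqrt{MVT}+32KLbT$.

*Proof.* Let $\Phi_t$ be the objective minimized by $\pi_t$, and let

$$D_t=\Psi(\pi_{t+1})-\Psi(\pi_t)-\nabla\Psi(\pi_t)\cdot(\pi_{t+1}-\pi_t).$$

First-order optimality of $\pi_t$ gives $\Phi_{t+1}(\pi_{t+1})\ge\Phi_t(\pi_t)+D_t+\eta\langle\pi_{t+1},\widehat\ell_t\rangle$. We sum over $t$ and use $\Phi_{T+1}(\pi_{T+1})\le\Phi_{T+1}(\widetilde\pi)$ and $-KL\le\Psi\le0$. This yields the standard inequality

$$\sum_t\langle\pi_t-\widetilde\pi,\widehat\ell_t\rangle\le\frac{KL}\eta+\sum_t\Big(\langle\pi_t-\pi_{t+1},\widehat\ell_t\rangle-\frac{D_t}\eta\Big).\tag{4}$$

Write $p=\pi_t(a|\cdot)$ and $p'=\pi_{t+1}(a|\cdot)$. By concavity of $F$,

$$F(\omega_\tau(p'))\le F(\omega_\tau(p))+\int u_{a,\tau}\big(\omega_\tau(p')-\omega_\tau(p)\big).$$

Consequently,

$$\begin{aligned}D_t&\ge\sum_{a,\tau}\int u_{a,\tau}\big[\omega_\tau(p)+\omega_\tau'(p)(p'-p)-\omega_\tau(p')\big]\\&=\sum_{a,\tau}\int\frac{u_{a,\tau}\,\tau\,(p'-p)^2}{(p+\tau)^2(p'+\tau)}\ \ge\ \sum_{a,\tau}\int_{G_{a,\tau}}\frac{u_{a,\tau}(p'-p)^2}{16\tau}.\end{aligned}$$

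The last step uses $p+\tau\le3\tau$ on $G_{a,\tau}$ and $p'+\tau\le3/2$. Maximizing pointwise over $p-p'\in\mathbb R$ bounds the $t$-th summand on the right of (4) by

$$4\eta\sum_{a,\tau}\tau\int_{G_{a,\tau}}\frac{\widehat\ell_t(\cdot,a)^2}{u_{a,\tau}} .$$

On $G_{a,\tau}$ we have $\widehat\ell_t(\cdot,a)^2\le2\tau^{-2}\big(M^2\mathbb 1\{Z_t=(a,\tau)\}\widehat f^{\,2}+b^2u_{a,\tau}^2\big)$. By (2) and (S3), the expectation of the summand is thus at most

$$16\eta\sum_{a,\tau}\Big(MV+\frac{b^2}\tau\Big)\le16KL(\eta MV+2b),$$

where we used $b\le1$ and $\eta\le(KT)^{-1/2}\le2\tau_0$. Substituting the value of $\eta$ completes the proof. ∎

By (3) and Lemmas 4 and 5, every $(V,b)$-scheme gives

$$R_T\le19KL\sqrt{MVT}+42KLbT.\tag{5}$$

### 4.3 The proof of Theorem 1

It remains to compute $V$ and $b$ for the potential (1) and the kernel estimator. Fix $\chi$, use the notation of that estimator, and define

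$$w(x)=\big\langle\varphi(x),(I+\tfrac n4\Sigma[\chi])^{-1}\varphi(x)\big\rangle\le1 .$$

**Lemma 6.** *The potential (1) satisfies (S2) with $B=3\rho$. Moreover, $u\ge\rho$ and*

$$\theta\,w(x)\,\|\varphi(x)\|^2_{U^{-1}}\le6u(x)^2\quad\text{for all }x.$$

*Proof.* Each term of (1) lies in $[0,\rho]$; for the third, take $z=1$. Each term is also concave, the third being a minimum of concave functions.

The objective inside the minimum is coercive in $z$, locally uniformly in $\chi$. It is also strictly convex in $\ln z$. Indeed, for positive semidefinite matrices $A_P$, the Cauchy–Binet formula shows that $\det(I+\sum_Pt_PA_P)$ is a polynomial with nonnegative coefficients. Its logarithm is therefore convex in $(\ln t_P)_P$. This extends to trace-class operators by finite-rank approximation, and $\int(z-1)\chi$ is strictly convex in $\ln z$.

The minimizer $z$ is thus unique. By Danskin's theorem, $F$ is continuously differentiable, with gradient

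$$u=\rho+\bar w+v,\qquad v=z-1+\frac{\theta\bar q}z,\qquad q(x)=\big\langle\varphi(x),(\Sigma[\chi/z]+\lambda I)^{-1}\varphi(x)\big\rangle .$$

In particular, $u\ge\rho$. Increasing $z$ on one cell cannot lower the objective, so $\theta\bar q\le z^2$. It follows that $v\le2z-1$ and $u\le3z$. Hence $U\succeq\frac13(\Sigma[\chi/z]+\lambda I)$, which gives

$$\|\varphi(x)\|^2_{U^{-1}}\le3q(x).$$

The formula for $v$ also gives $z\le1+v$ and $\theta\bar q\le vz\le v+v^2$. Within a cell, $w$ varies by at most $2\varsigma\le\rho$, and $\theta q$ varies by at most $2\theta\varsigma/\lambda\le\rho$. Therefore

$$w\le\min\{1,u\},\qquad\theta q\le u+u^2 .$$

Multiplying gives $\theta wq\le2u^2$, which proves the claim. ∎

The second ingredient is a weighted bound on the interpolation residuals $r_i=f-g_i$. This is where exact observations are used.

**Lemma 7.** *If $\|f\|\le1$, then $\mathbb E\|r_i\|^2\le1$ for all $i$, and $\sum_{i\in J}\mathbb E\int r_{i-1}^2\chi/w\le2$.*

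*Proof.* Let $H_0=I$. Expanding the update gives

$$\|r_i\|_{H_i}^2=\|r_{i-1}\|_{H_i}^2-\frac{\xi_i\,r_{i-1}(X_i)^2}{w_i(X_i)},\qquad\|r_{i-1}\|_{H_i}^2=\|r_{i-1}\|_{H_{i-1}}^2+\frac12\int r_{i-1}^2\chi .$$

Since $w_i\le1$, taking expectations yields

$$\mathbb E\|r_i\|_{H_i}^2\le\mathbb E\|r_{i-1}\|_{H_{i-1}}^2-\frac12\,\mathbb E\int\frac{r_{i-1}^2\chi}{w_i}.$$

Now telescope from $\|r_0\|^2\le1$. The first claim follows from $H_i\succeq I$. The second follows because $w_i\le w$ for $i\ge n/2$. ∎

*Proof of Theorem 1.* Given the first $i-1$ contexts and marks, the mean of $Y_i$ is

$$U^{-1}Sr_{i-1}=r_{i-1}-\lambda U^{-1}r_{i-1}.$$

Let $N_i$ be $Y_i$ minus this conditional mean, and let $\widetilde r=|J|^{-1}\sum_{i\in J}r_{i-1}$. Then

$$\widehat f=f-\lambda U^{-1}\widetilde r+\frac1{|J|}\sum_{i\in J}N_i .$$

On the RKHS we have $\|\cdot\|_\chi=\|\cdot\|_S$, and we bound the three terms in this norm. First, $\|f\|_S^2\le1/\rho$ because $u\ge\rho$. Second, $\lambda^2U^{-1}SU^{-1}\preceq(\lambda/4)I$, so Lemma 7 gives $\mathbb E\|\lambda U^{-1}\widetilde r\|_S^2\le\lambda/4$. Third, $U^{-1}SU^{-1}\preceq U^{-1}$, so Lemma 6 gives

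$$\mathbb E\|N_i\|_S^2\le\mathbb E\|Y_i\|_S^2\le\mathbb E\int\frac{r_{i-1}^2\,\|\varphi\|_{U^{-1}}^2\,\chi}{u^2}\le\frac6\theta\,\mathbb E\int\frac{r_{i-1}^2\chi}w .$$

The $N_i$ are martingale differences and $|J|\ge n/2$. By Lemma 7, their average has second moment at most $48/(n^2\theta)$. With $B=3\rho$, we conclude that

$$B\|\mathbb E\widehat f-f\|_\chi^2\le\rho\lambda,\qquad B\,\mathbb E\|\widehat f\|_\chi^2\le9\rho\Big(\frac1\rho+\frac\lambda4+\frac{48}{n^2\theta}\Big)\le12+\frac{432\,\gamma(\lambda)}{n^2}.$$

We thus have a scheme with $b=\sqrt{\rho\lambda}$ and $V=12+432\gamma(\lambda)/n^2$. The first claim follows from (5) and $M\le2KL$.

Under Assumption 1, the stated $\lambda$ gives $\gamma(\lambda)=O(n^{1/c}T^{1/(c+1)})$, and $\gamma(4/n)=O(n^{1/c})$. The last two terms of the bound are then both $O(n^{-1+1/(2c)}T^\alpha)$. ∎

### 4.4 The proof of Theorem 3(a)

Since $s\ge1$, there is a constant $\Lambda$ such that $\int_0^1f'(x)^2dx\le\Lambda$ whenever $\|f\|\le1$. For $x,y$ in an interval $Q$ of length $|Q|$, Cauchy–Schwarz gives

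$$(f(x)-f(y))^2\le|Q|\int_Qf'^2\,dx.\tag{6}$$

We estimate $f$ from differences of two values, as in multilevel Monte Carlo (Heinrich and Sindambiwe, 1999) and two-point bandit feedback (Agarwal et al., 2010). Here the two points are random and cannot be chosen. The estimator uses unbalanced Haar functions (Girardi and Sweldens, 1997). The potential is a logarithmic analogue of the multiscale regularizer of Bubeck et al. (2018).

Let $N=\lceil\log_2T\rceil$, and let the cells be the dyadic intervals of length $2^{-N}$. Let $Q$ range over the dyadic intervals of depth $0,\dots,N$ with $\mathcal D(Q)>0$, and write $\chi[Q]=\int_Q\chi$. Define

$$F(\chi)=\sum_Q|Q|\ln\Big(1+\frac{\chi[Q]}{\tau_0\,\mathcal D(Q)}\Big).$$

This satisfies (S2) with $B=(N+1)\ln(1+1/\tau_0)$ and $u_\chi(x)=\sum_{Q\ni x}|Q|/(\tau_0\mathcal D(Q)+\chi[Q])$. If $\chi\ge\tau_0$, then

$$u_\chi\ge\frac{|Q|}{2\chi[Q]}\ \text{ on each }Q,\qquad\text{and in particular }u_\chi\ge\frac12 .\tag{7}$$

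For each $Q$ of depth less than $N$ whose halves $Q^-$ and $Q^+$ both have positive probability, let

$$h_Q=\frac{\chi[Q^+]\mathbb 1_{Q^-}-\chi[Q^-]\mathbb 1_{Q^+}}{\chi[Q]},\qquad\widehat d_Q=\frac{\xi_1\xi_2\,\mathbb 1\{X_1\in Q^-,X_2\in Q^+\}}{\chi[Q^-]\,\chi[Q^+]}\big(f(X_1)-f(X_2)\big).$$

The estimator is

$$\widehat f=\frac{\xi_1f(X_1)}{\int\chi}+\sum_Q\widehat d_Q\,h_Q .$$

Let $f_Q=\int_Qf\chi/\chi[Q]$. Then $\mathbb E\widehat d_Q=f_{Q^-}-f_{Q^+}$, and $(f_{Q^-}-f_{Q^+})h_Q$ equals $f_{Q^\pm}-f_Q$ on $Q^\pm$. Telescoping down the tree gives $\mathbb E\widehat f=\bar f$. By (6) and (7),

$$\|\mathbb E\widehat f-f\|_\chi^2\le2\Lambda/T .$$

By (7), the first term of $\widehat f$ has second moment at most $2$ in the norm $\|\cdot\|_\chi$. For the other terms, $\int h_Q^2\chi=\chi[Q^-]\chi[Q^+]/\chi[Q]$, so (6) and (7) give

$$\mathbb E\big[\widehat d_Q^{\,2}\big]\,\|h_Q\|_\chi^2\le\frac{|Q|\int_Qf'^2\,dx}{\chi[Q^-]\chi[Q^+]}\cdot\frac{2\chi[Q^-]\chi[Q^+]}{|Q|}=2\int_Qf'^2\,dx .$$

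At most one $\widehat d_Q$ is nonzero, so the sum over $Q$ has second moment at most $2N\Lambda$.

We obtain a scheme with $V=4B(1+N\Lambda)$ and $b=\sqrt{2B\Lambda/T}$, where (S1) follows from (6). The claim now follows from (5). ∎

## 5 Discussion

The results also apply to the original one-context protocol when the adversary is slow. If the loss function changes only every $n$ rounds, running BurstFTRL on the $T$ blocks gives total regret at most $n$ times our bounds. In the setting of Theorem 3(a), an adversary that must use each loss function twice in a row can force only square-root regret, up to logarithms.

Our bounds match in $n$ and $T$ over the class defined by Assumption 1, but not for each kernel in it. For Matérn kernels with $d\ge2$ and uniform contexts, we locate the factor multiplying $T^\alpha$ only between $n^{-c/2}$ and $n^{-1+1/(2c)}$. The kernel of Theorem 2 does not have uniformly bounded eigenfunctions, so that additional condition may allow a better power of $n$. We do not claim that the factor $K^{3/2}$ is optimal.

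Finally, our results are statistical. We assume that $\mathcal D$ is known, whereas Neu et al. (2023) need only sample from it. Each round solves a convex program with $K$ variables per cell. There are at most $2T$ cells in Theorem 3(a), but for a general kernel the number is a covering number of $\varphi(\mathcal X)$ and can be exponential. We leave open whether Theorem 1 can be attained in polynomial time from samples alone.

## References

- A. Agarwal, O. Dekel and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.
- S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee and A. Mądry. $k$-server via multiscale entropic regularization. *STOC*, 2018.
- T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics*, 39(5), 2011.
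- N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett and M. I. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
- M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *Journal of Fourier Analysis and Applications*, 1997.
- S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- H. Liu, C.-Y. Wei and J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. arXiv:2309.00814, 2023.
- G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.
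- G. Neu, J. Olkhovskaya and S. Vakili. Adversarial contextual bandits go kernelized. arXiv preprint, 2023.
- C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society B*, 2017.
- M. W. Seeger, S. M. Kakade and D. P. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 2008.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.
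- J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

## Appendix A Omitted proofs

In all the constructions below, every action other than action 2 has loss zero.

### A.1 The parametric term

Choose $f_0$ of unit norm with $\int|f_0|>0$, and let $\ell_t(\cdot,2)=\varepsilon_tf_0$ for independent uniform signs $\varepsilon_t$. Averaged over the signs, the learner's loss is zero. The best policy for each sign sequence has average loss $-\frac12\mathbb E|\sum_t\varepsilon_t|\int|f_0|$. Hence $R_T=\Omega(\sqrt T)$ for every $n$.

This also proves Theorems 2 and 3(b) for bounded $T$. From now on we assume that $T$ exceeds a constant depending only on $s$ and $d$.

### A.2 Hiding a signal behind smooth functions

The adversary cannot add independent noise to the observations. It must hide the optimal policy behind random functions that are themselves smooth, even when several contexts fall close together.

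Fix $s>d/2$ and let $c=2s/d$, so that $\alpha=1-s/(2s+d)$. For $\delta\in(0,1]$, let $\mathcal B(\delta)$ consist of the smooth functions with compact support in $(0,1)^d$ whose partial derivatives of each order $j\in\{0,\dots,\lceil s\rceil\}$ are bounded by $\delta^{s-j}$. The interpolation inequality $\|h\|_{H^s}\le\|h\|_{L^2}^{1-s/\lceil s\rceil}\|h\|_{H^{\lceil s\rceil}}^{s/\lceil s\rceil}$ shows that their Matérn norms are at most a constant $C_0$ that does not depend on $\delta$.

**Lemma 8.** *Let $0<\varrho\le1$. Suppose that $n=1$, or $d\ge3$, or $d=2$ and $\varrho\le1/\ln T$. Suppose that $\mathcal X$ contains $m$ cubes of dimension $d$ with disjoint interiors, each of probability $\varrho/n$, and that $\mathcal D$ is uniform on each. Identify each cube with $[0,1]^d$ by rescaling.*

*Let $A>0$ be such that, for all $\delta$ and all $h_1,\dots,h_m\in\mathcal B(\delta)$, the function equal to $Ah_k$ on cube $k$ and zero elsewhere has RKHS norm at most $1/2$. Then every algorithm has*

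$$R_T\ge\frac{m\varrho A}n\cdot\frac{T^\alpha}{(\ln T)^{O(1)}}$$

*on some fixed sequence of losses.*

*Proof.* We use Assouad's method (see Tsybakov, 2009).

*The losses.* Let $k_0=\lceil\ln T\rceil$. Let $\mathcal T$ be the space of real $2\pi$-periodic trigonometric polynomials of degree at most $k_0$ in each of $d$ variables, with the $L^2$ norm of the uniform distribution on the torus. Let $W\in\mathcal T$ have independent standard Gaussian coefficients in the usual orthonormal basis. Let $\widetilde W$ be $W$ conditioned on all coefficients lying in $[-\ln T,\ln T]$.

Fix a smooth $\psi$ with compact support in $(0,1)^d$, such that $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. There is $\sigma\le1$, of order $(\ln T)^{-O(1)}$, such that $\sigma\psi\widetilde W\in\mathcal B(1)$ always.

Divide $[1/4,3/4]^d$ into subcubes of side $\delta=1/(2\lceil T^{1/(2s+d)}\rceil)$. Let $\psi_j$ be the copy of $\psi$ rescaled to subcube $j$. For independent uniform signs $\varepsilon_{k,j}$, set

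$$h_k=\Delta\sum_j\varepsilon_{k,j}\psi_j,\qquad\Delta=\frac{\sigma\delta^s}{\ln T}.$$

For large $T$ we have $h_k\in\mathcal B(\delta)$. With independent copies $\widetilde W_{t,k}$ of $\widetilde W$, let the loss of action 2 on cube $k$ in round $t$ be

$$A\big(h_k+\sigma\psi\widetilde W_{t,k}\big)=A\psi\cdot\big(h_k+\sigma\widetilde W_{t,k}\big),$$

and let it be zero outside the cubes. By the triangle inequality, its norm is at most one.

*Reduction to testing.* We compare with the policy that plays action 2 exactly where $h_k<0$. The function $\widetilde W_{t,k}$ has mean zero and is independent of the signs and of the contexts and actions of round $t$. It therefore contributes nothing to the expected regret. At a context $x$ in subcube $j$ of cube $k$, the learner's decision whether to play action 2 is a guess of $\varepsilon_{k,j}$. A wrong guess costs $A\Delta\psi_j(x)/n$.

Condition on the current contexts, the other signs, the random functions on the other cubes, and the learner's internal randomness. The guess is then a function of a *record*. This consists of all earlier contexts, together with the values of $h_k+\sigma\widetilde W_{t',k}$ at those in cube $k$.

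We show below that the two laws of the record, for $\varepsilon_{k,j}=\pm1$, are within total variation distance $1/2$. Each guess is then wrong with probability at least $1/4$. Since $\sum_j\int\psi_j\,dx\ge4^{-d}$, the average regret is at least

$$4^{-d-1}\,T\Delta\,\frac{m\varrho A}n .$$

This is the claimed bound, and some fixed realization of the losses attains the average.

*Typical rounds.* Replacing each $\widetilde W_{t',k}$ by a copy of $W$ changes each law by at most $2T(2k_0+1)^de^{-(\ln T)^2/2}=o(1)$.

Call a round *good* if at most $k_0$ of its contexts lie in cube $k$, and their pairwise distances are at least $1/T$. Here distances $|\cdot|$ are in the maximum norm, in rescaled coordinates. If $n=1$, all rounds are good. If $d\ge2$, some round fails to be good with probability at most $T\big(1/(k_0+1)!+(2/T)^d\big)=o(1)$.

*The information in a good round.* Let $x_1,\dots,x_l$ be the contexts of a good round in cube $k$. Changing $\varepsilon_{k,j}$ from $-1$ to $1$ shifts the recorded values by $y_i=2\Delta\psi_j(x_i)$. For $i\ne i'$, choose a coordinate $e$ in which $x_i$ and $x_{i'}$ differ most, and define

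$$P_{i,i'}(x)=\frac{\sin\big(x^{(e)}-x_{i'}^{(e)}\big)}{\sin\big(x_i^{(e)}-x_{i'}^{(e)}\big)},\qquad P=\sum_iy_i\prod_{i'\ne i}P_{i,i'} .$$

Then $P\in\mathcal T$, $P(x_i)=y_i$ and $\|P_{i,i'}\|_\infty\le2/|x_i-x_{i'}|$. The change of sign thus has the same effect on the recorded values as shifting $W$ by $P/\sigma$. By data processing and Cauchy–Schwarz, the Kullback–Leibler divergence for this round, given its contexts, is at most

$$\frac{\|P\|_{L^2}^2}{2\sigma^2}\le\frac{k_0}{2\sigma^2}\sum_iy_i^2\prod_{i'\ne i}\frac4{|x_i-x_{i'}|^2}.$$

Let $\Gamma=\int_{1/T\le|y|\le1}4|y|^{-2}\,dy$. The $n$ contexts are independent, so the expectation of this bound, restricted to the event that the round is good, is at most

$$\frac{2k_0\Delta^2\varrho\,\delta^d}{\sigma^2}\Big(1+\frac{\varrho\Gamma}n\Big)^{n-1}.$$

The last factor is bounded by a constant in each of the three cases. It equals one if $n=1$, while $\Gamma=O(1)$ if $d\ge3$ and $\Gamma=O(\ln T)$ if $d=2$. Summing over the rounds gives

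$$O\big(k_0T\delta^{2s+d}/(\ln T)^2\big)=O(1/\ln T).$$

Finally, apply Pinsker's inequality conditionally on the contexts when all rounds are good, and then Jensen's inequality. The total variation distance is $o(1)$, uniformly in $n$, as required. ∎

### A.3 The proof of Theorem 2

Let $d=3$ and $s=3c/2$. Let $\kappa_0$ be the corresponding Matérn kernel on $[0,1]^3$, whose eigenvalues satisfy $\mu_j^0\le g_0j^{-c}$.

For each $l\ge1$, take a family of $m_l=\lceil2^{l/c}\rceil$ cubes of volume $\varrho_02^{-l}$, with all cubes disjoint. Because $c>1$, we can choose $\varrho_0\in(0,1]$ to make the total volume one. Let $\mathcal D$ be uniform on the union. On each cube of family $l$, let $\kappa$ be a rescaled copy of $l^{-2c}\kappa_0$. Between different cubes, let $\kappa=0$. Each cube has a compact set of features, and the features in family $l$ have norm at most $l^{-c}$. Hence $\varphi(\mathcal X)$ is totally bounded.

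The eigenvalues of $\Sigma$ are $\varrho_02^{-l}l^{-2c}\mu_j^0$, each repeated $m_l$ times. The number of them that are at least $\lambda$ is at most

$$\sum_lm_l\Big(\frac{g_02^{-l}l^{-2c}}\lambda\Big)^{1/c}\le2\Big(\frac{g_0}\lambda\Big)^{1/c}\sum_ll^{-2}.$$

Thus Assumption 1 holds.

Given $n$, choose $l\ge1$ with $n\le2^l\le2n$. Squared RKHS norms add over the cubes. Lemma 8 therefore applies to family $l$ with

$$m=m_l,\qquad\varrho=\varrho_0n2^{-l}\in[\varrho_0/2,1],\qquad A=\frac{l^{-c}}{2C_0\sqrt{m_l}}.$$

It gives $R_T=\widetilde\Omega(\sqrt{m_l}\,T^\alpha/n)=\widetilde\Omega(n^{-1+1/(2c)}T^\alpha)$. Taking the larger of this bound and that of Section A.1 completes the proof. ∎

### A.4 The proof of Theorem 3(b)

Let $k=\lceil(n\ln T)^{1/d}\rceil$ and divide $[0,1]^d$ into $m=k^d$ equal cubes. Then $\varrho=n/m\le1/\ln T$. Placing functions from $\mathcal B(\delta)$ on these cubes and multiplying by $k^{-s}$ produces a function in $\mathcal B(\delta/k)$. Lemma 8 therefore applies with $A=k^{-s}/(2C_0)$. Since $m\varrho/n=1$ and $s/d=c/2$, it gives $R_T=\widetilde\Omega(n^{-c/2}T^\alpha)$. ∎
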